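# THE SHARP MODULUS OF STABILITY OF APPROXIMATE SOLUTIONS IN LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear programs with $n\ge 3$ variables and $m\ge 2n$ constraints, where $m$ may be infinite. We assume fixed bounds on the cost vector, an optimal solution, a strong Slater point and the reciprocal of its slack. Data are compared in the uniform Chebyshev distance and solutions in the dual $\ell_1$-norm. On this class the optimal value is Lipschitz with a constant independent of $n$ and $m$. We determine how much of this stability a rule that returns one $\varepsilon$-optimal point can retain. For data errors of size $\tau\le\varepsilon\le 1/64$, the least possible worst-case displacement of the returned point is

$$\min\Big\{1,\ \frac{\tau}{\varepsilon}\sqrt{k\log\frac{en}{k}}\Big\},\qquad k=\min\Big\{n,\ \log m,\ \frac{\varepsilon}{\tau}\Big\},$$

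up to factors depending only on the fixed bounds, provided these are at least 4. The lower bound holds for arbitrary rules, continuous or not, and needs only right-hand side perturbations. The matching rules, which may depend on $\tau$, come from random regularization, chiefly by a randomly clipped entropy.

## 1. Introduction

Our object is the linear semi-infinite programming (LSIP) problem in $\mathbb R^n$

$$\pi:\quad \operatorname{Inf}\ \{c'x \mid a_t'x\ge b_t,\ t\in T\},$$

with feasible set $F$, optimal value $v$ and optimal set $F^*$. The nonempty index set $T$ is arbitrary, and $m\in\mathbb N\cup\{\infty\}$ is its number of elements. Following Cánovas, López, Parra and Todorov [3], we equip the space $\Pi$ of these problems with the extended distance

$$\delta(\pi_1,\pi)=\max\Big\{\|c^1-c\|_\infty,\ \sup_{t\in T}\|a^1_t-a_t\|_\infty,\ \sup_{t\in T}|b^1_t-b_t|\Big\}.$$

Suppose that $\pi$ satisfies the strong Slater condition and that $F^*$ is nonempty and bounded. It is proved in [3, Thms. 4.2 and 4.3] that the optimal value is then Lipschitz around $\pi$, whatever $T$ may be, and that $\pi$ is Hadamard well posed. The latter means that every $x^*\in F^*$ is a limit of approximate solutions of any sequence of bounded problems converging to $\pi$. Exact solutions behave less well, since the optimal set mapping is lower semicontinuous only if $F^*$ is a singleton [3, Thm. 5.1].

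The approximate solutions in this notion of well-posedness are chosen with knowledge of $x^*$, whereas a solver sees only the problem it is given. We ask how far the Lipschitz inequality of [3] extends from values to the output of such a solver, and whether the size of $T$ remains irrelevant.

Points will be measured in the $\ell_1$-norm, which is dual to the norm used for the data. For $\gamma\ge1$, let $\Pi_\gamma$ be the set of problems such that

- $\|c\|_\infty\le\gamma$;
- some $x^*\in F^*$ has $\|x^*\|_1\le\gamma$;
- some $\bar x$ with $\|\bar x\|_1\le\gamma$ satisfies $a_t'\bar x\ge b_t+1/\gamma$ for all $t\in T$.

Every problem with the two properties above is interior to some $\Pi_\gamma$, by [3, Thm. 3.1, Lem. 4.1 and Thm. 5.1].

An *$\varepsilon$-rule* on a set of problems is any map $S$ with $S(\pi)\in F$ and $c'S(\pi)\le v+\varepsilon$ for each $\pi$ in the set. The quantity to be determined is

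$$\omega_\gamma(\varepsilon,\tau):=\inf_S\ \sup\{\|S(\pi_1)-S(\pi_2)\|_1 \mid \pi_1,\pi_2\in\Pi_\gamma,\ \delta(\pi_1,\pi_2)\le\tau\},$$

where $S$ ranges over the $\varepsilon$-rules on $\Pi_\gamma$. Write $\psi_n(k):=\sqrt{k\log(en/k)}$ and

$$\kappa:=\min\{n,\log m\},\qquad k:=\min\{\kappa,\varepsilon/\tau\},\qquad \Omega:=\min\Big\{1,\frac{\tau}{\varepsilon}\psi_n(k)\Big\}.\tag{1.1}$$

Our main result (Theorems 5.1 and 6.4) is that there are absolute constants $c_0,C>0$ such that

$$c_0\,\Omega\ \le\ \omega_\gamma(\varepsilon,\tau)\ \le\ C\gamma^5\,\Omega\tag{1.2}$$

whenever $n\ge3$, $m\ge2n$, $\gamma\ge4$ and $0<\tau\le\varepsilon\le1/64$. The condition on $m$ is mild, since a nonempty bounded optimal set already requires $m\ge n$.

In particular, the best Lipschitz constant of an $\varepsilon$-rule has order $\psi_n(\kappa)/\varepsilon$. It grows with the number of constraints until this number is exponential in $n$, and then stops growing. Moreover, every rule can be displaced by an absolute constant through data errors of size $\varepsilon/\log n$.

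The closest result known to us is that of Epasto, Mahdian, Mirrokni and Zampetakis [7]. They show that approximately optimizing a linear function over a fixed simplex has best Lipschitz constant of order $(\log n)/\varepsilon$, in the same pair of norms. At the other extreme, the order $\sqrt n$ for infinite $T$ and $\tau\to0$ parallels the classical theory of the Steiner point [15]. The contribution of (1.2) is the sharp dependence on the number of constraints between these extremes, and on the size of a finite perturbation.

Section 2 collects two standard tools. Section 3 shows that values and truncated $\varepsilon$-optimal sets obey estimates free of $n$ and $m$, and it reduces our question to minimization on a simplex. Section 4 studies the clipped entropy. Section 5 deduces the upper bound and lists its three regimes in Table 5.1. The examples of section 6 show that no entry of that table can be improved, and they give the corresponding result for matrix games.

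## 2. Preliminaries

We write $\Delta_N$ for the unit simplex of $\mathbb R^N$, $B_1$ for the closed unit $\ell_1$-ball, $e_i$ for the unit vectors, and $[\alpha]_+=\max\{\alpha,0\}$. Logarithms are natural and act coordinatewise on vectors. The letter $C$ denotes absolute constants. An *$\varepsilon$-minimizer* of $G$ is a point at which $G\le\inf G+\varepsilon$. Two functions $G,\tilde G$ with values in $\mathbb R\cup\{+\infty\}$ are *$\beta$-close* if $G\le\tilde G+\beta$ and $\tilde G\le G+\beta$.

For positive scalars, $(\log a-\log b)(a-b)\ge2(a-b)^2/(a+b)$. By the Cauchy–Schwarz inequality, vectors $a,b$ with positive coordinates therefore satisfy

$$(\log a-\log b)'(a-b)\ \ge\ \frac{2\|a-b\|_1^2}{\|a\|_1+\|b\|_1}.\tag{2.1}$$

We also need a well-known form of Kashin's theorem [10], whose short proof we recall.

**LEMMA 2.1.** *There is an absolute integer $K\ge1$ with the following property. For every $s\in\mathbb N$ there are $P=Ks$ vectors $\theta^1,\dots,\theta^P\in\{-1,1\}^s$ such that each $\zeta\in\{-1,1\}^s$ can be written as*

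$$\zeta=\frac{4\sqrt s}{P}\sum_{p=1}^Pf_p\,\theta^p,\qquad |f_p|\le1.$$

*Proof.* Choose the $\theta^p$ independently and uniformly, and put $Z(y)=P^{-1}\sum_p|y'\theta^p|$. Let $y$ be a Euclidean unit vector. The variable $Y=|y'\theta^1|$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so $3^{-1/2}\le\mathbb EY\le1$. It also satisfies $\Pr(Y>u)\le2e^{-u^2/2}$. Hoeffding's inequality for subgaussian variables [17, sect. 2.6] gives $\Pr(|Z(y)-\mathbb EY|>0.07)\le2e^{-c_1P}$, with $c_1>0$ absolute.

The unit sphere has a $1/6$-net with at most $13^s$ points. If $K$ is large, some choice of the $\theta^p$ thus has $0.5\le Z\le1.1$ on the net. Since $Z$ is a seminorm, on the whole sphere we get $Z\le1.1/(5/6)=1.32$ and then $Z\ge0.5-1.32/6>1/4$.

Now $Z$ is the support function of $\{P^{-1}\sum_pf_p\theta^p : |f_p|\le1\}$. This set therefore contains the Euclidean ball of radius $1/4$, and in particular $\zeta/(4\sqrt s)$. □

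## 3. Approximate optimal set mapping

For $\pi\in\Pi_\gamma$ and $0<\varepsilon\le1$, define

$$g(x):=\sup_{t\in T}(b_t-a_t'x),\qquad \Phi(x):=c'x+[4\gamma^3g(x)+\varepsilon]_+,$$

$$F^\varepsilon:=\{x\in F\cap\gamma B_1\mid c'x\le v+\varepsilon\}.$$

The objects associated with $\pi_1$ carry the index 1.

**LEMMA 3.1.** *Let $\pi\in\Pi_\gamma$ and $0<\varepsilon\le1$. Then:*

i. *$c'x\ge v-2\gamma^3[g(x)]_+$ for all $x$.*

ii. *Some $\hat x\in\gamma B_1$ satisfies $g(\hat x)\le-\varepsilon/(4\gamma^3)$ and $c'\hat x\le v+\varepsilon/2$.*

iii. *Every $(\varepsilon/2)$-minimizer of $\Phi$ on $\gamma B_1$ belongs to $F^\varepsilon$.*

*Proof.* Note that $c'\bar x-v\le2\gamma^2$.

i. Only the case $0<g(x)<\infty$ needs proof. By convexity of $g$, the point $(x+\gamma g(x)\bar x)/(1+\gamma g(x))$ is feasible. Hence $c'x\ge v-\gamma g(x)(c'\bar x-v)$.

ii. Take $\hat x=(1-\alpha)x^*+\alpha\bar x$ with $\alpha=\varepsilon/(4\gamma^2)$.

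iii. Since $\Phi(\hat x)\le v+\varepsilon/2$, such a point $x$ satisfies $c'x\le\Phi(x)\le v+\varepsilon$. If $g(x)$ were positive, part i would give $\Phi(x)>v+\varepsilon$. □

**PROPOSITION 3.2.** *Let $\pi,\pi_1\in\Pi_\gamma$, $\delta(\pi,\pi_1)\le\tau$ and $0<\varepsilon\le1$. Then $|v-v_1|\le5\gamma^4\tau$, and the $\ell_1$-Hausdorff distance between $F^\varepsilon$ and $F_1^\varepsilon$ is at most $24\gamma^5\tau/\varepsilon$.*

*Proof.* On $F\cap\gamma B_1$ we have $g_1\le2\gamma\tau$. Lemma 3.1.i, applied to $\pi_1$ at $x^*$, gives $v_1\le v+\gamma\tau+4\gamma^4\tau$. The first claim follows by symmetry.

If $x\in F^\varepsilon$, then $(c^1)'x\le v_1+\varepsilon+6\gamma^4\tau$. Let $\hat x^1$ be given by Lemma 3.1.ii for $\pi_1$, and put $\alpha=\min\{1,12\gamma^4\tau/\varepsilon\}$. The point $(1-\alpha)x+\alpha\hat x^1$ belongs to $F_1^\varepsilon$ and lies within $2\gamma\alpha$ of $x$. □

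Estimates of this kind are known; see [3, 4] for values and [2, 5] for approximate optimal sets. We include Proposition 3.2 to show that the dependence on $n$ and $m$ in (1.2) comes entirely from having to select one point.

## 4. Randomly clipped entropy

Let $\mathcal G$ be the set of proper lower semicontinuous convex functions on $\Delta_N$. Fix real numbers $s\in(0,N]$ and $\eta>0$, and put

$$\Lambda:=\log(eN/s)\ge1,\qquad I:=(\Lambda,3\Lambda).$$

For $x\in\Delta_N$ and $w\in I^N$ define

$$R(x,w):=\sum_{i=1}^N\int_0^{x_i}\min\{\log(1+Nu),\,w_i\}\,du.$$

This function is continuously differentiable and convex in $x$, and $0\le R\le3\Lambda$. With each pair $(x,w)$ we associate

$$y_i:=\min\{x_i,(e^{w_i}-1)/N\},\qquad q_i:=\log(1+Ny_i)=\min\{\log(1+Nx_i),w_i\}.$$

Then $\nabla_xR=q$ and $\nabla_wR=x-y$. We shall control $y$ by the curvature of $R$, and the sparse remainder $x-y$ by averaging over $w$.

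Let $w_1,\dots,w_N$ be independent, with density

$$p(u)=a\sinh^2(\Lambda-|u-2\Lambda|),\quad u\in I,\qquad a^{-1}=\tfrac12\sinh2\Lambda-\Lambda .$$

This density is Lipschitz, symmetric about $2\Lambda$, and zero at both ends of $I$. Put $\rho:=-p^{-1}\,dp/du$. We have

$$e^{-2\Lambda}a^{-1}=\tfrac14(1-e^{-4\Lambda})-\Lambda e^{-2\Lambda}\ge\tfrac1{10},$$

and $\Lambda e^{-\Lambda}\le1/e$. Using also $\cosh^2=1+\sinh^2$, we obtain

$$\int_I\rho\,p=0,\qquad \rho^2p=4p+4a,\qquad \int_I4a=8\Lambda a\le\frac{12s}{N}.\tag{4.1}$$

For $G\in\mathcal G$ consider

$$\varphi(w):=\min_{x\in\Delta_N}\{G(x)+\eta R(x,w)\}.\tag{4.2}$$

The objects associated with a second function $\tilde G$ carry a tilde.

**LEMMA 4.1.** *Let $G,\tilde G\in\mathcal G$ be $\beta$-close. Then:*

i. *All minimizers in (4.2) give the same vectors $y=y(w)$ and $q=q(w)$. These are continuous in $w$, and $\|y(w)-\tilde y(w)\|_1\le2\sqrt{\beta/\eta}$.*

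ii. *For almost every $w$ the minimizer is unique and equals $x(w)=y(w)+\nabla\varphi(w)/\eta$.*

iii. *The point $X(G):=\mathbb E\,x(w)$ is a $3\Lambda\eta$-minimizer of $G$.*

*Proof.* i. A point $x$ with $G(x)<\infty$ is a minimizer if and only if

$$G(z)-G(x)+\eta q'(z-x)\ge0\quad\text{for all }z\in\Delta_N.\tag{4.3}$$

For fixed $w$, both $q_i$ and $x_i-y_i$ are nondecreasing in $x_i$. Applying (2.1) to the vectors $(y_i+1/N)_i$ and $(\tilde y_i+1/N)_i$, we get

$$(q-\tilde q)'(x-\tilde x)\ \ge\ (q-\tilde q)'(y-\tilde y)\ \ge\ \tfrac12\|y-\tilde y\|_1^2.\tag{4.4}$$

Add (4.3) at $z=\tilde x$ to its counterpart for $\tilde G$ at $z=x$. This gives $\eta(q-\tilde q)'(x-\tilde x)\le2\beta$, and the estimate follows.

The case $\tilde G=G$, $\beta=0$ shows that $y$, and hence $q$, is unique. If $w^r\to w$, every cluster point of minimizers for $w^r$ is a minimizer for $w$. Continuity follows by compactness.

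ii. The function $\varphi$ is Lipschitz, and so differentiable almost everywhere. If $x$ is a minimizer at a point $w$ of differentiability, then $G(x)+\eta R(x,\cdot)$ touches $\varphi$ from above at $w$. Hence $\nabla\varphi(w)=\eta(x-y)$.

iii. Each $x(w)$ lies in the closed convex set $\{G\le\min G+3\Lambda\eta\}$. □

The next lemma is the main step of the upper bound. A direct integration by parts would give $\sqrt N$ in place of $\sqrt s$.

**LEMMA 4.2.** *If $G,\tilde G\in\mathcal G$ are $\beta$-close, then $\|\mathbb E\nabla\varphi-\mathbb E\nabla\tilde\varphi\|_1\le\beta\sqrt{40s}$.*

*Proof.* Put $\chi=\varphi-\tilde\varphi$, so that $|\chi|\le\beta$, and write $\rho_i=\rho(w_i)$. For $\zeta\in\{-1,1\}^N$, integration by parts gives

$$\zeta'\,\mathbb E\nabla\chi=\mathbb E\Big[\chi\sum_i\zeta_i\rho_i\Big].\tag{4.5}$$

*Step 1: a partition into boxes.* Define

$$\theta_i(w):=\max\{q_i(w),\tilde q_i(w)\}\le w_i,\qquad H(w):=\{i\mid\theta_i(w)=w_i\}.$$

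If $q_i=w_i$, then every minimizer has $x_i>(e^\Lambda-1)/N\ge1/s$. This happens for at most $s$ indices, and likewise for $\tilde q$. Thus $|H(w)|\le2s$. The *cell* of $w$ is

$$\mathcal C(w):=\{\hat w\in I^N\mid \hat w_i=w_i\text{ for }i\in H(w),\ \ \hat w_i>\theta_i(w)\text{ for }i\notin H(w)\}.$$

Let $\hat w\in\mathcal C(w)$, and let $x$ be a minimizer for $w$. For $i\notin H(w)$ we have $\log(1+Nx_i)=q_i<\min\{w_i,\hat w_i\}$. Hence $R(x,\cdot)$ and $\nabla_xR(x,\cdot)$ take the same values at $w$ and at $\hat w$. By (4.3), $x$ is also a minimizer for $\hat w$. The same argument applies to $\tilde G$.

Consequently $\chi$, $\theta$ and $H$ are constant on $\mathcal C(w)$, and $\mathcal C(\hat w)=\mathcal C(w)$. The cells therefore partition $I^N$. Two cells with the same set $H$ and the same coordinates $w_H$ intersect, as one sees by taking the other coordinates close to $3\Lambda$. So they coincide. In other words, each section of the Borel set $\{w\mid H(w)=H\}$ at fixed $w_H$ is either empty or a single cell.

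*Step 2: orthogonality.* For an integrable function $f$, let $\mathcal Af(w)$ be its mean over $\mathcal C(w)$, with respect to the normalized product measure in the coordinates outside $H(w)$. By Step 1 and Fubini's theorem, $\mathcal Af$ is measurable and $\mathbb E\mathcal Af=\mathbb Ef$.

Put $Y_i=\mathcal A\rho_i$. Cells are product sets, so $\mathcal A(\rho_i\rho_j)=Y_iY_j$ for $i\ne j$. Hence $\mathbb EY_iY_j=\mathbb E\rho_i\rho_j=0$. Since $\chi$ is constant on cells, (4.5) yields

$$\zeta'\,\mathbb E\nabla\chi=\mathbb E\Big[\chi\sum_i\zeta_iY_i\Big]\le\beta\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}.\tag{4.6}$$

*Step 3: the diagonal terms.* Fix $i$ and all coordinates other than $w_i$. By Step 1, the values $w_i\in I$ for which $i\notin H(w)$ form an interval $(u_0,3\Lambda)$, with $u_0\in[\Lambda,3\Lambda]$. When it is nonempty, this interval is the $i$th side of a single cell. Put

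$$\alpha=\int_\Lambda^{u_0}p,\qquad J=\int_\Lambda^{u_0}\rho^2p,\qquad \mu=\int_{u_0}^{3\Lambda}\rho\,p=-\int_\Lambda^{u_0}\rho\,p .$$

Then $\alpha$ is the conditional probability that $i\in H(w)$. The conditional expectation of $Y_i^2$ is $J+\mu^2/(1-\alpha)$, where the last term is absent if $\alpha=1$.

If $u_0\le2\Lambda$, then $\alpha\le1/2$ and $\mu^2\le\alpha J\le(1-\alpha)J$. If $u_0>2\Lambda$, then by symmetry

$$\mu^2\le(1-\alpha)\int_{u_0}^{3\Lambda}\rho^2p\le(1-\alpha)J.$$

In both cases, (4.1) bounds the conditional expectation by $2J\le8\alpha+24s/N$. Therefore

$$\sum_i\mathbb EY_i^2\le8\,\mathbb E|H(w)|+24s\le40s .$$

Insert this in (4.6) and maximize over $\zeta$. □

**THEOREM 4.3.** *Let $\varepsilon>0$.*

i. *For each $k\in[1,N]$ there is a choice of an $\varepsilon$-minimizer $X(G)$ of every $G\in\mathcal G$ such that, for all $\beta$-close $G$ and $\tilde G$,*

$$\|X(G)-X(\tilde G)\|_1\le7\sqrt{\frac\beta\varepsilon\log\frac{eN}k}+76\,\frac\beta\varepsilon\,\psi_N(k).$$

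ii. *There is also such a choice with $\|X(G)-X(\tilde G)\|_1\le8\beta\sqrt N/\varepsilon$.*

iii. *Suppose that $k:=\log(MN)\in[1,N]$. For every $M\times N$ matrix $A$ one can choose an $\varepsilon$-minimizer $X_A$ of $\max_t(Ax)_t$ on $\Delta_N$, in such a way that*

$$\|X_A-X_{\tilde A}\|_1\le81\,\frac{\psi_N(k)}\varepsilon\,\max_{t,i}|A_{ti}-\tilde A_{ti}|.$$

*Proof.* i. Put $\ell=\log(eN/k)$, $s=k/\ell$ and $\eta=\varepsilon/(6\Lambda)$. Then $\Lambda=\ell+\log\ell\le2\ell$. The point $X(G)$ of Lemma 4.1 is an $(\varepsilon/2)$-minimizer, and Lemmas 4.1.ii and 4.2 give

$$\|X(G)-X(\tilde G)\|_1\le\mathbb E\|y-\tilde y\|_1+\frac{\beta\sqrt{40s}}\eta\le\mathbb E\|y-\tilde y\|_1+76\,\frac\beta\varepsilon\sqrt{k\ell}.\tag{4.7}$$

Now apply Lemma 4.1.i.

ii. Use the density $p$ with $s=N$. Then $I=(1,3)$, and $\mathbb E\rho_i^2\le16$ by (4.1). Replace $R(x,w)$ in (4.2) by $w'x$, and take $\eta=\varepsilon/2$. For almost every $w$ the minimizer is $\nabla\varphi(w)/\eta$, and it is an $\varepsilon$-minimizer of $G$. Let $X(G)$ be its mean. The right-hand side of (4.5) is at most $4\beta\sqrt N$, which proves the claim.

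iii. Keep the parameters of part i, put $\nu=\varepsilon/(2k)$, and define

$$G_A(x):=\nu\log\sum_te^{(Ax)_t/\nu}+\nu\sum_ix_i\log x_i,\qquad X_A:=X(G_A).$$

The difference $G_A(x)-\max_t(Ax)_t$ lies in $[-\nu\log N,\nu\log M]$, an interval of length $\varepsilon/2$. So $X_A$ is an $\varepsilon$-minimizer of $\max_t(Ax)_t$. With $\beta=\max_{t,i}|A_{ti}-\tilde A_{ti}|$, the functions $G_A$ and $G_{\tilde A}$ are $\beta$-close, and (4.7) holds. It remains to improve the bound on $y-\tilde y$.

Fix $w$. The minimizers $x$ and $\tilde x$ have positive coordinates, because of the entropy term. Let $\lambda\in\Delta_M$ be proportional to $(e^{(Ax)_t/\nu})_t$, and define $\tilde\lambda$ likewise. The optimality conditions and these definitions give

$$\nu(\log x-\log\tilde x)'(x-\tilde x)+\eta(q-\tilde q)'(x-\tilde x)=-(A'\lambda-\tilde A'\tilde\lambda)'(x-\tilde x),$$

$$\nu(\log\lambda-\log\tilde\lambda)'(\lambda-\tilde\lambda)=(Ax-\tilde A\tilde x)'(\lambda-\tilde\lambda).$$

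The two right-hand sides add up to

$$\lambda'(A-\tilde A)\tilde x-\tilde\lambda'(A-\tilde A)x\ \le\ \beta\big(\|x-\tilde x\|_1+\|\lambda-\tilde\lambda\|_1\big).$$

By (2.1) and (4.4), the left-hand sides add up to at least

$$\nu\|x-\tilde x\|_1^2+\nu\|\lambda-\tilde\lambda\|_1^2+\tfrac\eta2\|y-\tilde y\|_1^2.$$

Since $\beta u-\nu u^2\le\beta^2/(4\nu)$ for all $u$, we obtain $\|y-\tilde y\|_1\le\beta/\sqrt{\eta\nu}\le5\beta\sqrt{k\ell}/\varepsilon$. Together with (4.7), this finishes the proof. □

Several ingredients of this section have antecedents. Minimization under a random linear perturbation underlies the perturbed leader method [9] and the functional Steiner point [16]. Part ii is an argument of that type, and a related logarithm-free $\sqrt N$ estimate for the cube appears in [13]. The smoothing in part iii is that of Nesterov [14], and regularization is the usual route to Lipschitz algorithms [12]. Entropies alone give $\sqrt{k\log N}$ in part iii; the random clipping replaces $\log N$ by $\log(eN/k)$. The orthogonality in Lemma 4.2 is a product-space relative of the variance identity for Poisson hulls [11].

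## 5. Solution rules

We return to the LSIP problem, with the notation (1.1).

**THEOREM 5.1.** *Let $n\ge3$, $m\ge2n$, $\gamma\ge1$ and $0<\varepsilon\le1$. Then:*

i. *There is an $\varepsilon$-rule $S$ on $\Pi_\gamma$ such that*

$$\|S(\pi_1)-S(\pi_2)\|_1\le C\gamma^5\,\frac{\psi_n(\kappa)}{\varepsilon}\,\delta(\pi_1,\pi_2)\quad\text{for all }\pi_1,\pi_2\in\Pi_\gamma.$$

ii. *$\omega_\gamma(\varepsilon,\tau)\le C\gamma^5\,\Omega$ for $0<\tau\le\varepsilon$.*

*Proof.* Let $N=2n$, and let $V$ be the $n\times N$ matrix with columns $\pm\gamma e_i$. Then $V(\Delta_N)=\gamma B_1$ and $\|Vz\|_1\le\gamma\|z\|_1$.

On $\Delta_N$ we have $G(z):=\Phi(Vz)=\sup_t(Az)_t$. Here $A$ has one row with entries $c'Ve_i$ and, for each $t\in T$, a row with entries

$$c'Ve_i+4\gamma^3(b_t-a_t'Ve_i)+\varepsilon .$$

Clearly $G\in\mathcal G$. A perturbation of $\pi$ of size $\tau$ changes each entry by at most $\beta=9\gamma^4\tau$.

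Apply any part of Theorem 4.3 with accuracy $\varepsilon/2$, and multiply the resulting point by $V$. By Lemma 3.1.iii this defines an $\varepsilon$-rule with values in $\gamma B_1$. Below we use that $\log(eN/u)\le2\log(en/u)$ for $0<u\le n$.

i. If $\log m\ge n/2$, use Theorem 4.3.ii and the inequality $\sqrt N\le2\psi_n(\kappa)$. Otherwise $\kappa=\log m$, and $k_1:=\log((m+1)N)$ satisfies $\kappa\le k_1\le3\kappa\le N$. Theorem 4.3.iii then applies, and $\psi_N(k_1)\le\sqrt6\,\psi_n(\kappa)$.

ii. Each of these rules shows that $\omega_\gamma\le2\gamma$. If $k=\kappa$, the claim now follows from part i. If $k=\varepsilon/\tau$, use Theorem 4.3.i with this $k$. Since $\beta/\varepsilon=9\gamma^4/k$, both terms there are at most $C\gamma^4\psi_n(k)/k=C\gamma^4(\tau/\varepsilon)\psi_n(k)$. □

Table 5.1 displays $\Omega$ up to absolute factors. It follows from (1.1) and the inequalities $\log n\le\kappa$ and $\frac12\log n\le\log(en/\log n)\le2\log n$.

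TABLE 5.1. *Least worst-case displacement of an $\varepsilon$-rule, where $\kappa=\min\{n,\log m\}$.*

| Size of the data error | Order of the displacement |
|---|---|
| $\tau\le\varepsilon/\kappa$ | $(\tau/\varepsilon)\sqrt{\kappa\log(en/\kappa)}$ |
| $\varepsilon/\kappa\le\tau\le\varepsilon/\log n$ | $\sqrt{(\tau/\varepsilon)\log(en\tau/\varepsilon)}$ |
| $\varepsilon/\log n\le\tau\le\varepsilon$ | $1$ |

One rule serves the whole first row. In the second row our rule is tuned to $\tau$, and we do not claim that a single rule is optimal for all $\tau$ at once.

## 6. Examples

We now show that every entry of Table 5.1 is also a lower bound. We begin with a family of minimax problems and then write it in LSIP form. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are taken entrywise.

**EXAMPLE 6.1.** Let $s,d,N$ be positive integers with $s2^d\le N$, and let $\Sigma=\{-1,1\}^{s\times d}$. There are $s2^d$ matrices of size $s\times d$ with one row in $\{-1,1\}^d$ and all other rows zero. Let $Q:\mathbb R^N\to\mathbb R^{s\times d}$ be the linear map sending the first $s2^d$ unit vectors to these matrices and the remaining ones to zero. For $b\in[-1,1]^\Sigma$ put

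$$G_b(x):=\max_{t\in\Sigma}\Big\{b_t-\frac1d\langle t,Qx\rangle\Big\}.$$

For every $s\times d$ matrix $E$,

$$|\langle E,Qx\rangle|\le\|x\|_1\,\max_j\sum_l|E_{jl}|.\tag{6.1}$$

In particular $|G_b|\le2$ on $B_1$.

For $z\in[-1,1]^{s\times d}$, let $b(z)_t:=\langle t,z\rangle/(sd)$. Each row of $z$ is a convex combination of sign vectors, so $z/s\in Q(\Delta_N)$. Hence

$$G_{b(z)}(x)=\frac1d\Big\|Qx-\frac zs\Big\|_1,\qquad \min_{\Delta_N}G_{b(z)}=0.\tag{6.2}$$

**LEMMA 6.2.** *Let $0<h\le1/(32Ksd)$, with $K$ as in Lemma 2.1. Let $X:[-1,1]^\Sigma\to\mathbb R^N$ be any map such that $G_b(X(b))\le\min_{\Delta_N}G_b+1/8$ for all $b$. Then there are $b^1,b^2$ with*

$$\|b^1-b^2\|_\infty\le h,\qquad \|X(b^1)-X(b^2)\|_1\ge\frac{h\,d\sqrt s}{24}.$$

*Proof. Step 1: rounding.* Given $b\in\mathbb R^\Sigma$, round each coordinate down to a multiple of $h$ and then project it onto $[-1,1]$. Call the result $r(b)$. If $\|b-\tilde b\|_\infty\le h$, then $\|r(b)-r(\tilde b)\|_\infty\le h$. The map $X_0:=X\circ r$ is Borel and takes finitely many values. It suffices to bound from below

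$$\omega:=\max\{\|X_0(b)-X_0(\tilde b)\|_1\mid\|b-\tilde b\|_\infty\le h\}.$$

If $\|b-b(z)\|_\infty\le1/32$, then $\|r(b)-b(z)\|_\infty\le1/16$, and so $G_{b(z)}(X_0(b))\le1/8+2/16$. By (6.2),

$$\Big\|QX_0(b)-\frac zs\Big\|_1\le\frac d4\qquad\text{whenever }\|b-b(z)\|_\infty\le\frac1{32}.\tag{6.3}$$

*Step 2: a small set of directions.* Take $\theta^1,\dots,\theta^P$ from Lemma 2.1. For $\alpha=(p,l)$, let $E_\alpha$ be the $s\times d$ matrix whose $l$th column is $\theta^p$ and whose other columns vanish. There are $D=Pd=Ksd$ such matrices.

Applying Lemma 2.1 to every column of every $t\in\Sigma$, we find vectors $f_\alpha\in[-1,1]^\Sigma$ with $t=(4\sqrt s/P)\sum_\alpha f_\alpha(t)E_\alpha$. Therefore

$$b(z)=\sum_\alpha u_\alpha(z)f_\alpha,\qquad u_\alpha(z):=\frac4{D\sqrt s}\langle E_\alpha,z\rangle.\tag{6.4}$$

*Step 3: smoothing along these directions.* Let $U$ be a random vector with a $C^\infty$ density supported in $[-h,0]^D$. For $u\in\mathbb R^D$ put

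$$W_0(u):=\mathbb E\,X_0\Big(\sum_\alpha(u_\alpha+U_\alpha)f_\alpha\Big),\qquad W(u):=h^{-D}\int_{[0,h]^D}W_0(u+\hat u)\,d\hat u .$$

Both maps are smooth, and $\|W_0(u+he_\alpha)-W_0(u)\|_1\le\omega$. By the fundamental theorem of calculus, $h\,\partial_\alpha W$ is an average of such differences. Thus

$$\|\partial_\alpha W(u)\|_1\le\omega/h.\tag{6.5}$$

Let $Y(z):=QW(u(z))$. By (6.4), $Y(z)$ is an average of matrices $QX_0(b)$ with $\|b-b(z)\|_\infty\le Dh\le1/32$. So (6.3) gives $\|Y(z)-z/s\|_1\le d/4$ for all $z\in[-1,1]^{s\times d}$.

*Step 4: integration by parts.* Let $z$ be uniformly distributed on this cube. On the one hand,

$$\mathbb E\langle z,Y(z)\rangle\ge\frac1s\,\mathbb E\langle z,z\rangle-\frac d4=\frac d{12}.$$

On the other hand, integration by parts in each variable and the chain rule give

$$\mathbb E\langle z,Y(z)\rangle=\mathbb E\sum_{j,l}\frac{1-z_{jl}^2}2\,\frac{\partial Y_{jl}}{\partial z_{jl}}=\frac4{D\sqrt s}\sum_\alpha\mathbb E\big\langle\hat E_\alpha(z),\,Q\,\partial_\alpha W(u(z))\big\rangle,$$

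where $\hat E_\alpha(z)_{jl}=\frac12(1-z_{jl}^2)(E_\alpha)_{jl}$. Each row of $\hat E_\alpha(z)$ has at most one nonzero entry, of modulus at most $1/2$. By (6.1) and (6.5), the last expression is at most $2\omega/(h\sqrt s)$. Hence $\omega\ge hd\sqrt s/24$. □

**EXAMPLE 6.3.** Let $n\ge3$ and $m\ge2n$. Write the variable as $(x,\xi)\in\mathbb R^{n-1}\times\mathbb R$, and let $T_0$ be $T$ with $n+1$ indices removed. The nominal problem is

$$\begin{aligned}\pi_0:\quad\operatorname{Inf}\ &\xi\\ \text{s.t. }\ &nx_i\ge0\ \ (i=1,\dots,n-1),\qquad -\textstyle\sum_ix_i\ge-1,\qquad -\xi\ge-1,\\ &\xi\ge0\quad\text{(once for each index in }T_0).\end{aligned}$$

Let $0<\varepsilon\le1/64$, and suppose that $s2^d\le N:=n-1$ and $2^{sd}\le|T_0|$. Label the indices in $T_0$ by elements of $\Sigma$, using every label. For $b\in[-1,1]^\Sigma$, obtain $\pi(b)$ from $\pi_0$ by replacing each constraint labelled $t$ with

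$$\xi+\frac{8\varepsilon}d\langle t,Qx\rangle\ge8\varepsilon b_t .$$

Then $\delta(\pi(b),\pi_0)\le8\varepsilon$ and $\delta(\pi(b^1),\pi(b^2))=8\varepsilon\|b^1-b^2\|_\infty$.

The new constraints say that $\xi\ge8\varepsilon G_b(x)$, and $|8\varepsilon G_b|\le1/4$ on $B_1$. So the feasible set is contained in $2B_1$. The point with $x_i=1/(2n)$ and $\xi=1/2$ satisfies every constraint with slack at least $1/4$. Thus $\pi(b)\in\Pi_4$, and $\pi(b)$ satisfies the hypotheses of [3, Thm. 4.2.iii].

Finally, the optimal value of $\pi(b)$ is at most $8\varepsilon\min_{\Delta_N}G_b$. Every feasible $\varepsilon$-optimal point $(x,\xi)$ therefore satisfies

$$G_b(x)\le\min_{\Delta_N}G_b+\tfrac18.\tag{6.6}$$

**THEOREM 6.4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, $m\ge2n$ and $0<\tau\le\varepsilon\le1/64$, and let $S$ be any $\varepsilon$-rule on $\{\pi\in\Pi_4\mid\delta(\pi,\pi_0)\le8\varepsilon\}$. Then:*

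i. *This set contains problems $\pi_1,\pi_2$, with bounded feasible sets and differing only in their right-hand sides, such that $\delta(\pi_1,\pi_2)\le\tau$ and $\|S(\pi_1)-S(\pi_2)\|_1\ge c_0\Omega$.*

ii. *The Lipschitz constant of $S$ is at least $c_0\psi_n(\kappa)/\varepsilon$.*

*Proof.* i. Let $k\in[1,n]$ be as in (1.1), and let $\ell=\log(en/k)$. Put

$$k_0=\max\{1,\lfloor k/3\rfloor\},\qquad d_0=\Big\lfloor\log_2\frac{n-1}{k_0}\Big\rfloor,\qquad d=\min\{k_0,d_0\},\qquad s=\lfloor k_0/d\rfloor.$$

We have $k/6\le k_0\le k$ and $k_0\le n/3\le(n-1)/2$, so $d_0\ge1$. Also $en/k\le3e\,2^{d_0}$, so $\ell\le3d_0$. It follows that $d\ge\min\{k,\ell\}/6$ and $sd\ge k_0/2\ge k/12$. Hence

$$s2^d\le n-1,\qquad sd\le\max\{1,k/3\},\qquad d\sqrt s\ge\tfrac19\sqrt{k\min\{k,\ell\}}.\tag{6.7}$$

Moreover $2^{sd}\le\max\{2,m^{1/3}\}\le m/3\le|T_0|$, so Example 6.3 is available.

Let $X(b)$ be the $x$-part of $S(\pi(b))$, and take $h=\tau/(32K\varepsilon)$. Since $sd\le\varepsilon/\tau$ and (6.6) holds, Lemma 6.2 applies. It gives problems $\pi_1=\pi(b^1)$ and $\pi_2=\pi(b^2)$ at distance at most $8\varepsilon h\le\tau$, with

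$$\|S(\pi_1)-S(\pi_2)\|_1\ge\frac1{6912K}\cdot\frac\tau\varepsilon\sqrt{k\min\{k,\ell\}}.$$

If $k\ge\ell/2$, the square root is at least $\psi_n(k)/\sqrt2$. If $k<\ell/2$, then $k<\log n\le\kappa$, because $\ell\le2\log n$. In that case $k=\varepsilon/\tau$ and $(\tau/\varepsilon)\sqrt{k\min\{k,\ell\}}=1$. So $c_0=1/(10^4K)$ works in both cases.

ii. Apply part i with $\tau$ so small that $\Omega=(\tau/\varepsilon)\psi_n(\kappa)$. □

Theorems 5.1 and 6.4 together prove (1.2). The lower bound also survives the following three changes of setting.

- *Continuous problems on $T=[0,1]$.* Place the finitely many distinct constraints of Example 6.3 at fixed nodes and interpolate linearly. Feasible sets, slacks and distances do not change.
- *Coefficients in $[-1,1]$, when $m\ge2^n$.* Replace the constraints on $x$ alone by the $2^{n-1}$ inequalities that describe $\|x\|_1\le1$. The proof is unchanged.
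- *Randomized rules.* The mean of a random $\varepsilon$-optimal point is $\varepsilon$-optimal. So the same lower bound holds for the $\ell_1$-Wasserstein distance between output distributions.

**COROLLARY 6.5.** *Let $M\ge N\ge3$ and $\varepsilon>0$. Consider the maps that assign to each real $M\times N$ matrix $A$ an $\varepsilon$-minimizer of $\max_t(Ax)_t$ on $\Delta_N$. Their best Lipschitz constant, from the entrywise maximum norm to the $\ell_1$-norm, equals*

$$\frac1\varepsilon\sqrt{k\log\frac{eN}k},\qquad k=\min\{N,\log M\},$$

*up to absolute factors.*

*Proof.* For the upper bound use Theorem 4.3.iii if $2\log M\le N$, and Theorem 4.3.ii otherwise.

For the lower bound choose $s$ and $d$ as in (6.7), with $N$ in place of $n$. Then $2^{sd}\le M$. Since $k\ge\log N\ge\ell/2$, we also have $d\sqrt s\ge\psi_N(k)/13$. Apply Lemma 6.2 to the matrices $A_{ti}=8\varepsilon(b_t-\langle t,Qe_i\rangle/d)$, repeating rows if necessary. □

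For $M<N$ the order is $(\log N)/\varepsilon$. The upper bound follows from the case $M=N$ by repeating rows. The lower bound is the theorem of [7] for a single row, which states that the Lipschitz constant is at least $(\log_2N)/(4\varepsilon)$.

The classical lower bounds for Lipschitz selections and extensions replace a Lipschitz map by a linear one; see [15] and [8], the second of which also uses Kashin's theorem. The integration by parts in Step 4 of Lemma 6.2 is familiar from fingerprinting arguments [6]. The additional point in Lemma 6.2 is that only $O(sd)$ directions need smoothing, although the right-hand side has $2^{sd}$ coordinates. This keeps the smoothed rule accurate for errors as large as a constant times $\varepsilon/(sd)$, and it is why the second and third rows of Table 5.1 can be reached with no regularity assumption on the rule.
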